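# Completion Time in the K-User Gaussian Multi-Access Channel: Reciprocity and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each user of a Gaussian multi-access channel has a file to deliver and a weight attached to its completion time. Under per-symbol power constraints, we show that the minimum weighted sum completion time is unchanged when the file sizes and the weights are exchanged. Among compact, convex, downward closed rate regions, this reciprocity holds exactly for polymatroids. We then determine the complexity of exact minimization when any subset of the powers, file sizes and weights is required to be equal across users. Three of the eight cases are solved by sorting and the other five are NP-hard, by reductions that use exponentially small powers. In particular, minimizing the average completion time of equal files is NP-hard.

## I. Introduction

When users with finite files share a multi-access channel (MAC), a user who finishes stops interfering with the rest. Delay therefore depends on how the rates change over time. Raj, Telatar and Tse [3] minimized the sum completion time for the $K$-user Gaussian MAC (GMAC) with equal powers. Liu and Erkip [1], [2] allowed unequal powers and weights for two users. They showed that the completion time region can be non-convex and minimized weighted sums over it.

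The two-user solution contains a coincidence. In [1], the shape of the region changes when the share $\tau_1/(\tau_1+\tau_2)$ of the first file crosses one of two thresholds. In Theorem 2 of [1], the best operating point changes when the share of the first *weight* crosses one of the same two numbers. Yet file sizes determine the feasible set, while weights appear only in the objective. This paper asks whether the two are interchangeable, on which channels, and what this implies for computing the optimum.

The main contributions are the following.

1. For any number of users and any polymatroid rate region, including that of the GMAC, exchanging file sizes and weights preserves the optimal value (Theorem 1). No other compact, convex, downward closed rate region has this property (Theorem 2).
2. For the GMAC, an optimal decoding order is found by sorting if the powers are equal and either the files or the weights are equal. In each of the five remaining cases, exact minimization is NP-hard (Theorem 3). This includes equal files with equal weights, where the input is just the list of powers. The hard instances have exponentially small powers, and we claim neither strong NP-hardness nor hardness of approximation.

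The closest work is by Jäger, Lindermayr and Zondervan [4]. For a class of rate polytopes strictly containing the polymatroids, they show that the optimum is a minimum of $K!$ linear functions of the job sizes, and that a greedy schedule with fixed prices attains it. The optimality of a fixed priority order on polymatroids is thus essentially theirs. Theorem 1 adds that their price vectors are completion time vectors of the exchanged problem. They characterize the polytopes on which the optimum is concave, whereas Theorem 2 characterizes those on which it is symmetric. The symmetry is familiar for a single machine [5], and a related duality appears in [6].

Earlier hardness results for successive decoding rely on assigning users to slots or subcarriers [7], [8]. Here there is one channel and coding is unrestricted. The weighted problem is also NP-hard on two identical machines [9], [10], but that rate region is not Gaussian. Our reduction passes through the variance of a sequence of partial sums, as in Kubiak's work on completion time variance [11].

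Section II sets up the model. Section III gives the main results, and Section IV uses reciprocity to measure the non-convexity of the completion time region. The longer proofs are in the appendices.

*Notation:* Let $\gamma(x)=\frac12\log_2(1+x)$ and $N=\{1,\dots,K\}$. For a vector $x$, write $x(S)=\sum_{i\in S}x_i$ and $\{x>t\}=\{i:x_i>t\}$. The *prefixes* of an order $\pi$ are the sets $S_k=\{\pi(1),\dots,\pi(k)\}$, $0\le k\le K$.

## II. Problem Formulation

### A. Completion Time

The GMAC is $Y=\sum_iX_i+Z$, with i.i.d. noise $Z\sim\mathcal N(0,1)$, per-symbol constraints $E[X_i^2]\le P_i$, and no feedback. As in [1], user $i$ has $m\tau_i$ bits, is silent after $n_i$ channel uses, and is decoded from the first $n_i$ outputs. The completion time region $\mathcal D^*$ is the closure of the set of limits of $(n_i/m)_{i\in N}$ attainable with vanishing error probability as $m\to\infty$.

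To compare different channels, we use the following model.

**Definition 1.** A *rate region* is a compact, convex, downward closed set $\mathcal C\subset\mathbb R_+^K$ containing a positive vector. A *schedule* is a step function $r:[0,\infty)\to\mathcal C$. For $\tau>0$, let $\mathcal D(\tau)$ be the set of $d$ for which some schedule satisfies $\int r_i\,dt=\tau_i$ and $r_i(t)=0$ for $t\ge d_i$, for every $i$. For $w>0$, let

$$V(\tau,w)=\min_{d\in\mathcal D(\tau)}w\cdot d .$$

By averaging, one rate vector suffices for each *phase* between consecutive completion times. Hence $\mathcal D(\tau)$ is closed and the minimum exists.

A rate region is a *polymatroid* if $\mathcal C=\{r\ge0:r(S)\le f(S)\text{ for all }S\}$, where $f$ is nondecreasing and submodular and $f(\emptyset)=0$. The GMAC capacity region is the polymatroid with $f(S)=\gamma(P(S))$ [12]. Define

$$L_S(d)=\int_0^\infty f(S\cap\{d>t\})\,dt .$$

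The next lemma is a routine extension of [1], included for completeness.

**Lemma 1.** *For a polymatroid, $\mathcal D(\tau)=\{d\ge0:L_S(d)\ge\tau(S)\text{ for all }S\}$. For the GMAC, $\mathcal D^*=\mathcal D(\tau)$.*

*Proof:* See Appendix A. ∎

### B. Priority Schedules

Fix a polymatroid and an order $\pi$. When $U$ is the set of unfinished users, the *priority schedule* gives user $\pi(k)$ the rate

$$f(U\cap S_k)-f(U\cap S_{k-1}).$$

These rates form a point of $\mathcal C$ by Edmonds' greedy theorem [13, Ch. 44]. On the GMAC they are achieved by successive decoding in each phase, with $\pi(1)$ decoded last.

The first unfinished user always has a positive rate, so all users finish. Let $d^\pi(\tau)$ be their completion times. The users in $S_k$ have total rate $f(U\cap S_k)$, and therefore

$$L_{S_k}(d^\pi(\tau))=\tau(S_k),\qquad 0\le k\le K. \tag{1}$$

## III. Weighted Sum Completion Time for K Users

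### A. Reciprocity

**Theorem 1.** *For every polymatroid and all $\tau,w>0$,*

$$V(\tau,w)=V(w,\tau)=\min_\pi\, w\cdot d^\pi(\tau).$$

*Moreover, if $d$ is optimal for $(\tau,w)$, then any order listing the users by nonincreasing $d_i$ is an optimal priority order for $(w,\tau)$.*

*Proof:* Take any $d\in\mathcal D(\tau)$. Let $\sigma$ list the users by nonincreasing $d_i$, and put $\lambda=d^\sigma(w)$. We evaluate

$$\Phi=\int_0^\infty\!\!\int_0^\infty f(\{d>s\}\cap\{\lambda>t\})\,ds\,dt$$

in two ways. Every set $\{d>s\}$ is a prefix of $\sigma$, so (1) gives

$$\Phi=\int_0^\infty L_{\{d>s\}}(\lambda)\,ds=\int_0^\infty w(\{d>s\})\,ds=w\cdot d .$$

Integrating in the other order and using Lemma 1 gives

$$\Phi=\int_0^\infty L_{\{\lambda>t\}}(d)\,dt\ge\int_0^\infty\tau(\{\lambda>t\})\,dt=\tau\cdot\lambda .$$

Thus $\tau\cdot d^\sigma(w)\le w\cdot d$. Writing $W(\tau,w)=\min_\pi w\cdot d^\pi(\tau)$, we have shown that $W(w,\tau)\le V(\tau,w)$. The same holds with $\tau$ and $w$ exchanged, so

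$$V(\tau,w)\le W(\tau,w)\le V(w,\tau)\le W(w,\tau)\le V(\tau,w).$$

Equality holds throughout, which proves both claims. ∎

On the GMAC, the order in which users *finish* in one problem is therefore the order in which they are *decoded* in the other. The vector $\lambda$ is the price vector of [4].

### B. Reciprocal Rate Regions

**Theorem 2.** *A rate region satisfies $V(\tau,w)=V(w,\tau)$ for all $\tau,w>0$ if and only if it is a polymatroid.*

*Proof:* Sufficiency is Theorem 1. Necessity is proved in Appendix B. ∎

**Remark 1.** By [1, Theorem 1], the completion time region of a two-user discrete memoryless MAC is $\mathcal D(\tau)$, with $\mathcal C$ its capacity region. Such a channel is therefore reciprocal exactly when its capacity region is a single, possibly degenerate, pentagon $\{r\ge0:r_1\le a,\ r_2\le b,\ r_1+r_2\le c\}$.

### C. Complexity

Let $K$ be part of the input, and let the $P_i,\tau_i,w_i$ be positive rationals written in binary. We consider finding an optimal priority order, and deciding whether $V(\tau,w)\le\xi$ for a given rational $\xi$.

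**Theorem 3.** *For the GMAC, the following hold.*

1. *With equal powers and equal files, priority by nonincreasing weight is optimal. With equal powers and equal weights, priority by nondecreasing file size is optimal.*
2. *Both problems are NP-hard even if $\tau_i=w_i=1$ for all $i$.*
3. *Both problems are NP-hard even if the powers are equal and $\tau=w$.*

Table I lists the resulting eight cases. The equal-weight rule in part 1 is due to [3]. We recover it as the reciprocal of a rearrangement inequality.

**Table I.** Finding an optimal order.

| Files | Weights | Equal powers | Arbitrary powers |
|---|---|---|---|
| equal | equal | any order | NP-hard |
| equal | arbitrary | heaviest first | NP-hard |
| arbitrary | equal | shortest first | NP-hard |
| arbitrary | arbitrary | NP-hard | NP-hard |

*Proof:* With equal powers and files, an unfinished user of higher priority always has the larger rate. Completion times therefore increase along the priority list, and their values do not depend on the order. By Theorem 1 and rearrangement, heaviest first is optimal.

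With equal powers and weights, apply this result to the exchanged problem. There, users finish in order of nonincreasing $\tau_i$. By the last part of Theorem 1, the reverse order is optimal for the original problem.

Parts 2 and 3 are proved in Appendix C. ∎

The reductions exploit reciprocity. In the instances we construct, $\tau=w$ and users finish in priority order, so reversing the order preserves the cost. To first order, the optimum only determines which *pair* of users occupies positions $k$ and $K+1-k$. One binary choice per pair remains, and the second-order term in these choices encodes PARTITION.

## IV. Discussions

Reciprocity also quantifies the non-convexity observed in [1].

**Theorem 4.** *For every polymatroid, $\frac{2K}{K+1}\operatorname{conv}\mathcal D(\tau)\subseteq\mathcal D(\tau)$. No smaller factor works for all $K$-user GMACs.*

*Proof:* Let $\bar d\in\operatorname{conv}\mathcal D(\tau)$ and $S\ne\emptyset$, and restrict all vectors and regions to $S$. Let $x>0$ maximize $\sum_{i\in S}\tau_i\ln x_i$ over $\mathcal C$. We first bound $V(x,\tau)$, refining the proportional fairness estimate of [4, Lemma 5.7].

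Optimality of $x$ gives $\sum_i\tau_ir_i/x_i\le\tau(S)$ for all $r\in\mathcal C$. If $d\in\mathcal D(x)$ and $d_1\le d_2\le\cdots$, integrating up to time $d_k$ gives $\tau_1+\dots+\tau_k\le d_k\tau(S)$. Hence

$$V(x,\tau)\ge\frac{\tau(S)^2+\sum_i\tau_i^2}{2\tau(S)}\ge\frac{K+1}{2K}\,\tau(S).$$

Since $x\in\mathcal C$, we have $L_S(\bar d)\ge x\cdot\bar d\ge V(\tau,x)=V(x,\tau)$. The inclusion follows from Lemma 1 and the homogeneity of $L_S$.

For sharpness, take unit files and a common power $P$. Serving users one at a time and averaging over all orders gives the point with all coordinates equal to $(K+1)/(2\gamma(P))$. A common completion time must be at least $K/\gamma(KP)$. The ratio tends to $2K/(K+1)$ as $P\to\infty$. ∎

Theorem 3 leaves open whether the problem remains hard when the powers are bounded away from zero, and whether it has an approximation scheme for arbitrary powers.

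## Appendix A: Proof of Lemma 1

In a phase of length $\Delta$ with active set $U$, the deliverable vectors form the polymatroid with rank function $S\mapsto\Delta f(S\cap U)$. The Minkowski sum of polymatroids is the polymatroid whose rank function is the sum of theirs [13, Ch. 44]. Over all phases this sum is $S\mapsto L_S(d)$, which proves the first claim.

For the GMAC, use a standard MAC code in each phase, at rates slightly below those of the schedule. This gives $\mathcal D(\tau)\subseteq\mathcal D^*$. Conversely, reveal the messages outside $S$ to the receiver. Fano's inequality and the standard MAC converse [14, Sec. 15.3] give

$$m\tau(S)\le\sum_tI(X_{S,t};Y_t\mid X_{N\setminus S,t})+o(m)\le\sum_t\gamma\Big(\sum_{i\in S:\,n_i\ge t}P_i\Big)+o(m).$$

Dividing by $m$ yields $\tau(S)\le L_S(d)$. ∎

## Appendix B: Proof of Theorem 2

Assume that $\mathcal C$ is reciprocal, and put $f(S)=\max_{r\in\mathcal C}r(S)$.

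The restriction of $\mathcal C$ to any nonempty $S$ is also reciprocal. To see this, give the other users size and weight $\eta$. They can be served last, so the optimum differs from that of the restriction by $O(\eta)$. Now let $\eta\to0$.

*Step 1: a bound on optimal points.* Let $d$ be optimal for $(\tau,w)$, let $r\in\mathcal C$, and take $s>0$ small enough that $w-sr>0$. To deliver files $w$, one may use the rate $r$ for time $s$ and then continue optimally. Hence

$$V(w,\tau)\le s\,\tau(N)+V(w-sr,\tau).$$

Applying reciprocity to both sides gives

$$w\cdot d\le s\,\tau(N)+V(\tau,w-sr)\le s\,\tau(N)+(w-sr)\cdot d .$$

Therefore

$$r\cdot d\le\tau(N)\quad\text{for all }r\in\mathcal C. \tag{2}$$

*Step 2: the lexicographic minimum satisfies (2).* Fix $\tau$. Let $\mathcal E\subseteq\mathcal D(\tau)$ be the closure of the set of points that are optimal for some $w>0$. Inequality (2) holds on $\mathcal E$, so $\mathcal E$ is compact.

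We have $\mathcal D(\tau)\subseteq\operatorname{conv}\mathcal E+\mathbb R_+^K$. Otherwise, some $d\in\mathcal D(\tau)$ and $w\ge0$ would satisfy $w\cdot d<\min_{e\in\mathcal E}w\cdot e$. By compactness we could take $w>0$, contradicting the definition of $\mathcal E$. It follows that the lexicographically smallest point $d^*$ of $\mathcal E$ is also lexicographically smallest in $\mathcal D(\tau)$.

*Step 3: lexicographic maxima maximize the sum rate.* Let $v$ be the lexicographically largest point of $\mathcal C$. Set $\tau_i=v_i$ if $v_i>0$, and $\tau_i=\eta>0$ otherwise. Let $r(t)$ be a schedule achieving $d^*$. We prove by induction on $k$ that $d_k^*\ge1$ and that $r_k=v_k$ almost everywhere on $[0,1]$.

If the claim holds for all $j<k$, then $r_k\le v_k$ almost everywhere on $[0,1]$, by the choice of $v$. Hence $d_k^*\ge1$. If $v_k=0$, the induction step is complete.

If $v_k>0$, consider another schedule. It uses $v$ on $[0,1)$, then keeps only the old rates of users $j<k$, and finally serves the remaining data. This schedule meets $d_1^*,\dots,d_{k-1}^*$ and finishes user $k$ at time 1. Minimality gives $d_k^*=1$, which forces $r_k=v_k$ almost everywhere on $[0,1]$.

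Now (2) gives $f(N)\le\tau(N)\le v(N)+K\eta$. Letting $\eta\to0$ yields $v(N)=f(N)$.

*Step 4: conclusion.* Let $v^\pi$ be the lexicographic maximum of $\mathcal C$ in the order $\pi$. Its restriction to a prefix $S_k$ is the lexicographic maximum of the restricted region. By Step 3, $v^\pi(S_k)=f(S_k)$ for all $k$.

Given sets $S$ and $T$, choose $\pi$ with $S\cap T$ and $S\cup T$ as prefixes. Then

$$f(S)+f(T)\ge v^\pi(S)+v^\pi(T)=f(S\cap T)+f(S\cup T).$$

So $f$ is submodular. The region $\mathcal C$ lies in the polymatroid of $f$ and contains all its greedy vertices $v^\pi$. Every point of that polymatroid is dominated by a convex combination of these vertices, so the two sets are equal. ∎

## Appendix C: Proof of Theorem 3, Parts 2 and 3

We reduce from PARTITION [15]: given positive integers $c_1,\dots,c_\nu$, decide whether $\sum_ic_ix_i=0$ for some $x\in\{\pm1\}^\nu$. Put

$$n=4\nu+1,\qquad K=2n,\qquad\beta_k=2n+1-2k .$$

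We write $O^*(y)$ for a quantity bounded in absolute value by $K^{O(1)}y$, with an absolute exponent. We use $f(S)=\ln(1+P(S))$, which rescales all times by the same constant.

### 1. A signing problem

For $u\in\mathbb R^n$, define

$$Q_1(u)=3\sum_{j<k}(2j-1)\beta_ku_ju_k,\qquad Q_2(u)=2\sum_{j<k}\beta_ku_ju_k .$$

**Lemma 2.** *One can compute in polynomial time integers $a_1,\dots,a_n\ge0$ and $A_1,A_2$ such that*

$$\min_{u_k=\pm a_k}Q_h(u)=A_h+\theta_h\min_{x\in\{\pm1\}^\nu}\Big(\sum_ic_ix_i\Big)^2,\qquad h=1,2,$$

*where $\theta_1=6n^2$ and $\theta_2=4n$.*

*Proof:* Let $c_{\max}=\max_ic_i$, and let $\Lambda$ be $c_{\max}$ times a sufficiently large fixed power of $K$. Put $e_i=\beta_{4i-2}-n$. Let $v^i\in\mathbb Z^n$ be supported on the block of positions $4i-2,4i-1,4i$, with entries

$$\Lambda(1,-2,1)+c_i(2-e_i,\ e_i,\ 0).$$

Set $a_k=|\sum_iv^i_k|$. Since $\beta_k$ is affine in $k$ and $2k-1=2n-\beta_k$,

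$$\sum_kv_k^i=2c_i,\qquad\sum_k\beta_kv_k^i=\sum_k(2k-1)v^i_k=2nc_i .$$

Call a signing *regular* if $u=\sum_ix_iv^i$ with $x\in\{\pm1\}^\nu$. For such $u$, the terms within a block do not depend on $x$. Blocks $i<i'$ together contribute $2\theta_hc_ic_{i'}x_ix_{i'}$. Thus $Q_h(u)=A_h+\theta_h(\sum_i c_ix_i)^2$ for a computable integer $A_h$.

It remains to exclude the other signings. Let $s_l=u_1+\dots+u_l$ for $0\le l\le n$. Put $\omega_0=\omega_n=\frac12$ and $\omega_l=1$ otherwise, and define

$$T_1=\min_\mu\sum_l\omega_l(s_l-\mu)^2,\qquad T_2=\sum_l\omega_ls_l^2\ \ge T_1 .$$

We have $\sum_l\omega_l=n$ and $\sum_{l\ge k}\omega_l=\beta_k/2$. Expanding the squares shows that $Q_1=6nT_1$ and $Q_2=2T_2$, up to terms depending only on the $u_k^2$.

First drop the terms containing $c_i$ from the vectors $v^i$. Every regular signing then has $T_2=2\nu\Lambda^2$. For any signing, the four sums $s_{4i-3},\dots,s_{4i}$ equal, up to translation and sign, $\Lambda$ times one of

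$$(0,1,-1,0),\quad(0,1,-1,-2),\quad(0,1,3,2),\quad(0,1,3,4).$$

The first is the regular pattern. The sums of squared deviations from the mean are $2,5,5,10$, respectively. Different blocks use disjoint indices $l$, all with $\omega_l=1$. Hence every irregular signing has $T_1\ge(2\nu+3)\Lambda^2$.

Restoring the dropped terms changes $T_1$ and $T_2$ by $O^*(\Lambda c_{\max})$, which is less than $\Lambda^2$ by the choice of $\Lambda$. So every minimizer is regular. ∎

### 2. The cost of an order

Number the users by priority, and suppose that $d_1\le\dots\le d_K$. Put $d_0=0$ and $F_{jk}=\ln(1+P_j+\dots+P_k)$, with $F_{jk}=0$ for $j>k$. Equation (1) becomes

$$\sum_{j\le k}(d_j-d_{j-1})F_{jk}=\tau_1+\dots+\tau_k .$$

Write $\rho_k=F_{kk}$ and $Z_{jk}=\sum_{j<i<k}P_i$. Subtracting consecutive equations gives

$$\rho_kd_k=\tau_k+\sum_{j<k}I_{jk}d_j, \tag{3}$$

where

$$I_{jk}=F_{j,k-1}+F_{j+1,k}-F_{jk}-F_{j+1,k-1}=\int_0^1\!\!\int_0^1\frac{P_jP_k\,ds\,dt}{(1+Z_{jk}+sP_j+tP_k)^2}.$$

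Let $J_{jk}=I_{jk}/(\rho_j\rho_k)$. Iterating (3), the cost of the order is

$$H=\sum_k\frac{w_k\tau_k}{\rho_k}+\sum_{j<k}g_{jk}\tau_jw_k, \tag{4}$$

where

$$g_{jk}=\sum_{j=j_0<\dots<j_l=k}J_{j_0j_1}\,\rho_{j_1}\,J_{j_1j_2}\cdots\rho_{j_{l-1}}\,J_{j_{l-1}j_l}.$$

The first sum in (4) does not depend on the order.

On the complex polydisc $|P_i|\le1/(10K)$, the functions $J_{jk}$ and $\rho_i$ extend holomorphically, with $|J_{jk}|\le2$ and $|\rho_i|\le1/(5K)$. Hence $|g_{jk}|\le2(1+\frac{2}{5K})^K<3$. By Cauchy's estimates, all derivatives of $g_{jk}$ of order at most three are $O^*(1)$ when $|P_i|\le1/(20K)$.

We next expand $g_{jk}$ through degree two at $P=0$. Write $Z=Z_{jk}$, $R=P_j+P_k$ and $Z^{(2)}=\sum_{j<i<k}P_i^2$. Chains with zero, one and two interior points contribute, respectively,

$$1-\tfrac12R-2Z+3Z^2+2ZR+\psi_0(P_j,P_k),$$

$$Z-\tfrac12ZR-2Z^2+\tfrac12Z^{(2)},$$

$$\tfrac12(Z^2-Z^{(2)}).$$

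Here $\psi_0$ is a fixed symmetric quadratic form. Longer chains contribute only in degree three and above. With $X_{jk}=Z_{jk}+\frac12(P_j+P_k)$, the total is

$$g_{jk}=1-X_{jk}+\tfrac32X_{jk}^2+\psi(P_j,P_k)+(\text{degree}\ge3), \tag{5}$$

for another fixed symmetric quadratic form $\psi$.

### 3. The two instances

Let $M=1+2\max_ka_k$. Let $p_1,\dots,p_K$ be the positive integers $Mk\pm a_k$, $1\le k\le n$, and let $B=\max_ip_i$. Take $\varepsilon=(KB)^{-C}$ for a sufficiently large absolute integer $C$, and put $\delta=\varepsilon^3$. Define

- Instance 1: $P_i=\varepsilon+\delta p_i$ and $\tau_i=w_i=1$.
- Instance 2: $P_i=\varepsilon$ and $\tau_i=w_i=1-\delta p_i$.

Both have polynomial bit length.

We check that (4) applies to every order. Suppose that the users in positions $k$ and $k+1$ are both unfinished, and let $\zeta$ be the total power of the unfinished users ahead of them. Their rates are

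$$r_k=\ln\Big(1+\frac{P_k}{1+\zeta}\Big),\qquad r_{k+1}=\ln\Big(1+\frac{P_{k+1}}{1+\zeta+P_k}\Big),$$

and $\zeta+P_k\le1$. In Instance 1,

$$P_{k+1}/P_k\le1+\varepsilon/2\le1+P_k/(1+\zeta),$$

so $r_k\ge r_{k+1}$. In Instance 2, compare the integrands in $r_k=\int_0^\varepsilon\frac{ds}{1+\zeta+s}$ and $r_{k+1}=\int_0^\varepsilon\frac{ds}{1+\zeta+\varepsilon+s}$. This gives $r_k/r_{k+1}\ge1+\varepsilon/2\ge\tau_k/\tau_{k+1}$. In both cases $r_k/\tau_k\ge r_{k+1}/\tau_{k+1}$, and hence $d_k\le d_{k+1}$.

Let $z$ list the numbers $p_i$ in priority order. We claim that in both instances

$$H(z)=H_0+\kappa\Big[-\delta^{-1}\sum_j\ell_jz_j+q(z)+O^*(\varepsilon B^2)\Big], \tag{6}$$

with the following properties:

- $H_0$ and $\kappa>0$ do not depend on the order.
- $\ell_j=\ell_{K+1-j}$ exactly, and $\ell_{j+1}-\ell_j\ge1$ for $j<n$.
- $q$ is a quadratic form, invariant under reversal of $z$, with coefficients $O^*(1)$.

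Below, $q_{jk}$ denotes the coefficient of $z_jz_k$ in $q$ for $j<k$, and $\mathbf 1$ is the all-ones vector.

*Instance 1.* The function $G=\sum_{j<k}g_{jk}$ is invariant under reversal of the list of powers. Expand it at $\varepsilon\mathbf 1$, with $\kappa=\delta^2$. By (5),

$$\ell_j=-\partial_jG(\varepsilon\mathbf 1)=(j-1)(K-j)+\tfrac{K-1}{2}+O^*(\varepsilon).$$

Thus $\ell_{j+1}-\ell_j=K-2j+O^*(\varepsilon)\ge1$ for $j<n$. On the segment from $\varepsilon\mathbf 1$ to $\varepsilon\mathbf 1+\delta z$, the Hessian of $G$ is within $O^*(\varepsilon)$ of its value at zero. The sum $\sum_{j<k}\psi(z_j,z_k)$ does not depend on the order and is absorbed in $H_0$. This gives (6) with $q(z)=\frac32\sum_{j<k}X_{jk}(z)^2$, for which

$$q_{jk}=3\big(j-\tfrac12\big)\big(K-k+\tfrac12\big).$$

*Instance 2.* Here $g_{jk}$ depends only on $k-j$. By (5), $g_{jk}=1-\varepsilon b_{k-j}$ with $b_l=l+O^*(\varepsilon)$. The sum $\sum_{j<k}\tau_j\tau_k$ does not depend on the order. Substituting $\tau_j=w_j=1-\delta z_j$ in (4) gives (6) with

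$$\kappa=\varepsilon\delta^2,\qquad\ell_j=-\sum_{k\ne j}b_{|k-j|},\qquad q(z)=-\sum_{j<k}(k-j)z_jz_k .$$

Again $\ell_{j+1}-\ell_j=b_{K-j}-b_j\ge1$ for $j<n$.

### 4. Completing the reduction

Call $z$ *balanced* if positions $k$ and $K+1-k$ hold the pair $Mk\pm a_k$ for every $k\le n$. We have

$$\sum_j\ell_jz_j=\ell_1\sum_jz_j+\sum_{j<n}(\ell_{j+1}-\ell_j)(z_{j+1}+\dots+z_{K-j}).$$

By the choice of $M$, the balanced lists are exactly those that maximize all the inner sums. These sums are integers, so every other list loses at least 1. Since $q(z)=O^*(B^2)$ is negligible compared with $\delta^{-1}$, every optimal list is balanced.

Write a balanced list as $z=y+\tilde u$, where for $k\le n$

$$y_k=y_{K+1-k}=Mk,\qquad\tilde u_k=-\tilde u_{K+1-k}=u_k=\pm a_k .$$

Reversal invariance gives $q(z)=q(y)+q(\tilde u)$. Up to a constant independent of the signs,

$$q(z)=2\sum_{j<k\le n}(q_{jk}-q_{j,K+1-k})\,u_ju_k .$$

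Substituting the coefficients above, this is $Q_1(u)$ in Instance 1 and $Q_2(u)$ in Instance 2. So for large $C$ there is a constant $H_1$ such that every balanced list in Instance $h$ satisfies

$$|H(z)-H_1-\kappa Q_h(u)|\le\kappa/10 . \tag{7}$$

Since $Q_h(u)$ is an integer, an optimal order gives a minimizing signing. By Lemma 2, this decides PARTITION.

For the decision problem, Theorem 1, Lemma 2 and (7) give $V\le H_1+\kappa(A_h+0.1)$ if a partition exists, and $V\ge H_1+\kappa(A_h+0.9)$ otherwise. Using (3), we can evaluate one balanced order to within $\kappa/10$ in polynomial time. By (7), this gives a rational $\hat H_1$ within $\kappa/5$ of $H_1$. The threshold $\hat H_1+\kappa(A_h+\frac12)$ separates the two cases with margin at least $\kappa/5$. This margin allows conversion to a rational threshold in the original time units. ∎

## References

[1] Y. Liu and E. Erkip, "Completion time in multi-access channel: An information theoretic perspective," arXiv:1109.5222, 2011.

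[2] Y. Liu and E. Erkip, "Completion time in two-user channels: An information-theoretic perspective," arXiv:1508.00168, 2015.

[3] S. Raj, E. Telatar and D. Tse, "Job scheduling and multiple access," *DIMACS Ser. Discrete Math. Theoret. Comput. Sci.*, vol. 66, pp. 127–137, 2003.

[4] S. Jäger, A. Lindermayr and B. Zondervan, "Single-machine guarantees on unrelated machines and beyond: Proportional fairness for nonclairvoyant polytope scheduling," arXiv:2610.32545, 2026.

[5] M. X. Goemans and D. P. Williamson, "Two-dimensional Gantt charts and a scheduling algorithm of Lawler," *SIAM J. Discrete Math.*, vol. 13, 2000.

[6] D. Dereniowski and W. Kubiak, "Shared multi-processor scheduling," arXiv:1607.06021, 2016.

[7] M. Mollanoori and M. Ghaderi, "On the complexity of wireless uplink scheduling with successive interference cancellation," *Proc. Allerton Conf.*, 2011.

[8] M. Mohsenivatani, Y. Liu, M. Derakhshani, S. Parsaeefard and S. Lambotharan, "Completion-time-driven scheduling for uplink NOMA-enabled wireless networks," *IEEE Commun. Lett.*, 2020.

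[9] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Sci.*, vol. 6, 1959.

[10] J. Bruno, E. G. Coffman and R. Sethi, "Scheduling independent tasks to reduce mean finishing time," *Commun. ACM*, vol. 17, 1974.

[11] W. Kubiak, "Completion time variance minimization on a single machine is difficult," *Oper. Res. Lett.*, vol. 14, 1993.

[12] D. Tse and S. Hanly, "Multiaccess fading channels, Part I: Polymatroid structure, optimal resource allocation and throughput capacities," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[13] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[14] T. Cover and J. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[15] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.
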